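# When Is the Box Pareto Dominated? Slack, Pooling, and Statistical Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patty and Penn showed that "banning the box," or hiding an applicant's group from an employer, can be a Pareto improvement when there are two groups, two costs of qualification, and three test results. This article gives a necessary and sufficient condition for some complete or partial concealment of group membership to raise the employer's payoff without lowering any group's. It allows any number $n$ of groups, any test common to them, and any distributions of positive costs under which some members of each group have costs above the wage. The wage is fixed, workers know what will be disclosed about them, and the best equilibrium is played. The condition does not depend on the sizes of the groups. When it holds, $n-1$ pools of two groups each suffice, and this number is sharp. When costs are atomless and the test's ROC curve is differentiable, no concealment is a Pareto improvement.

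## 1 Introduction

Rules that keep information from employers are usually defended as a way to help one group of applicants, and usually opposed because somebody else will pay for that help. If qualifications were fixed, the employer at least could never gain from knowing less. Qualifications are chosen, however, and workers choose them in anticipation of how they will be judged.

Patty and Penn (2023), hereafter PP, show that this feedback can remove the conflict altogether. In their model, hiding group membership sometimes benefits both the employer and the disadvantaged group, at no cost to the advantaged group. This is the content of their Propositions 3 and 6. (Result numbers refer to the arXiv version.)

Their finding leaves two questions open. Which features of a labor market make such an improvement possible? And when hiding everything fails, can hiding less succeed? This article answers both for general tests and cost distributions and any finite number of groups. It retains PP's fixed wage, common test, and selection of the best equilibrium.

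### 1.1 Information, Slack, and Incentives

Workers who are pooled with a less qualified group ordinarily face a harsher hiring standard. Two things can prevent this. Their group may contain unqualified members who are just willing to qualify, and whose investment can offset the dilution. Or the group may be more qualified than its present standard requires, so that some dilution leaves the employer's decision unchanged. I call these two kinds of slack a **reserve** and a **cushion**. Every Pareto improvement draws on one of them.

Slack can also be used indirectly. One group's slack can raise a second group's payoff, which compensates the second group for being pooled with a third, and so on. The employer may profit only at the last step. An exact condition must account for all such chains.

## 2 Banning Part of the Box

Ban the Box (BTB) laws remove questions about criminal history from job applications. Agan and Starr (2018) and Doleac and Hansen (2020) find evidence that employers respond by discriminating statistically, at the expense of some applicants with no record.

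A complete ban is only one way to withhold a record. A government can seal a fraction of records, so that their holders look like applicants who have none. It can also report several kinds of record under one heading. Each such rule assigns the applicant a **label**, possibly at random, and shows the employer the label in place of the group. The analysis below covers all of these rules.

## 3 The Argument in Outline

Say that a policy *dominates the box* if it raises the employer's payoff and lowers no group's, relative to full disclosure. Under the assumptions of Sections 4 and 5, the principal results are as follows.

1. Some policy dominates the box if and only if one of two inequalities holds for some pair of groups. Neither involves the groups' sizes (Theorem 1).
2. If the box is dominated, it is dominated by a policy with at most $n-1$ two-group pools. In some markets every dominating policy needs $n-1$ pools (Theorems 1 and 2).
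3. With atomless costs and a differentiable ROC curve, a policy that harms no group benefits neither the employer nor any group (Proposition 2).
4. With PP's two cost levels:
   - (a) the improvement in their Proposition 3 extends to general tests (Proposition 3);
   - (b) for their test, partial bans do not need the high population potential that both of their dominance results assume (Proposition 4); and
   - (c) when their test is positively informative and groups lie on both sides of the hiring threshold, one policy is best for both the employer and the average worker, and it hurts nobody (Proposition 5).

### 3.1 Related Models

The model descends from Phelps (1972), Arrow (1973), and especially Coate and Loury (1993), who study general cost and signal distributions for ex ante identical groups. The Pareto ranking of equilibria is familiar from that tradition. PP is the closest work. It introduces unequal groups and compares full disclosure with none.

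Treating disclosure as a choice follows Rayo and Segal (2010) and Kamenica and Gentzkow (2011). I borrow three ideas from the subsequent literature:

- Kolotilin, Corrao, and Wolitzky (2025) show that a signal can be split into pairwise pools when the receiver's action solves one first-order condition. Lemma 2 adapts their argument to an equilibrium inequality. Their main results assume smoothness, which excludes the atoms and kinks that matter here.
- Doval and Smolin (2024) describe the Pareto frontier of information policies by welfare weights, and determine when *no* disclosure is dominated. The prices below are weights of this kind. What is new is that, for *full* disclosure in the hiring game, they can be computed one group at a time.
- Haghpanah and Siegel (2023) construct Pareto improvements in a monopoly market by separating out a suitably composed segment. The construction here likewise starts from small pools.

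Nguyen and Tan (2026) characterize the payoffs attainable when a seller receives information about a buyer's investment cost. They also find that information can hurt its recipient. Their seller sets a price and observes no test of the investment, and their characterization concerns the buyer's average payoff rather than the payoffs of separate groups.

## 4 A Moral Hazard Model With General Tests and Costs

**The Worker.** A worker privately observes a cost $c>0$, drawn from a distribution function $G$, and chooses whether to become qualified ($q=1$) or not ($q=0$).

**The Employer.** The employer observes a test result drawn from $F_q$ and chooses whether to hire ($h=1$) or not ($h=0$). Here $F_0$ and $F_1$ are arbitrary probability measures on a common space.

**Payoffs.** The worker receives $wh-cq$ and the employer receives $(Bq-w)h$, where $B>w>0$ are fixed. As in PP, some workers never find it worthwhile to qualify: $G(w)<1$.

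**Hiring Standards.** The **standard** of a possibly random hiring rule is the probability $a$ that it hires an unqualified worker. A larger $a$ is more lenient. Let $R(a)$ be the largest probability of hiring a qualified worker among rules with standard $a$. This is the test's **ROC curve**. By standard Neyman–Pearson theory (Lehmann and Romano 2005, ch. 3), the maximum is attained, and $R$ is continuous, concave, and nondecreasing on $[0,1]$, with $a\le R(a)\le1$.

An employer who expects a fraction $\pi>0$ of workers to be qualified chooses a rule on this curve. For $\pi=0$, I follow PP in requiring that results which prove qualification lead to hiring, so the same is true. The employer's payoff and its maximum are
$$U(a,\pi)=\pi(B-w)R(a)-(1-\pi)wa,\qquad V(\pi)=\max_{a}U(a,\pi).$$
The function $V$ is convex and nondecreasing, and $V(0)=0$. A worker with cost $c$ obtains $\max\{wa,\,wR(a)-c\}$, and the return to qualification is
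$$D(a)=w\,(R(a)-a).$$

### 4.1 Equilibrium Analysis

A **state** is a pair $x=(a,\pi)\in[0,1]^2$ such that $a$ maximizes $U(\cdot,\pi)$. States are compared coordinatewise, and $x>x'$ means $x\ge x'$ and $x\ne x'$. An **equilibrium** is a state with
$$G(D(a)-)\le\pi\le G(D(a)),$$
where $G(t-)$ is the left limit. The population **supports** a state if the second inequality holds.

**Lemma 1.** *The states form a compact, totally ordered set, in which every state other than $(1,1)$ is a limit of greater states. Each standard $a$ is optimal on a nonempty interval of beliefs $[\underline\pi(a),\overline\pi(a)]$. There is a greatest supported state. It is an equilibrium, and the employer and every worker weakly prefer it to every other supported state.*

All proofs are in Appendix A. Throughout, the market plays this best equilibrium.

## 5 Market Heterogeneity: Many Groups

There are $n$ groups, all taking the same test. Group $g$ has population share $\gamma_g>0$ and cost distribution $G_g$ on $(0,\infty)$, with $G_g(w)<1$. Define
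$$Q_g(a)=G_g(D(a)),\qquad u_g(a)=\int\max\{wa,\,wR(a)-c\}\,dG_g(c).$$
These are the fraction of the group willing to qualify and the group's average payoff. Since $G_g(w)<1$, the function $u_g$ is strictly increasing.

**Policies.** A **policy** assigns each worker one of finitely many labels, with probabilities that depend only on her group. **The box** gives each group its own label, and **BTB** gives everyone the same label. A label is **shared** if more than one group receives it with positive probability.

**Sequence of Play.**

1. The worker learns her group, cost, and label.
2. She chooses whether to qualify.
3. The employer observes her label and test result.
4. The employer chooses whether to hire.

Each label is thus a separate market of the kind in Section 4. For a state $x=(a,\pi)$, let
$$z_g(x)=Q_g(a)-\pi .$$
A label containing mass $m_g$ of each group $g$ supports $x$ if and only if $\sum_g m_gz_g(x)\ge0$.

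**Welfare.** A policy **dominates the box** if, relative to the box, it strictly raises the employer's expected payoff and lowers no group's expected payoff. This is Pareto dominance among the employer and the groups, leaving out the case of an exactly indifferent employer. A policy is **safe** if no worker is worse off than under the box, whatever her group, cost, and realized label. Section 7 treats the ex ante criterion, which averages over groups.

### 5.1 Equilibrium With the Box

Let $x_g=(a_g,\pi_g)$ be group $g$'s equilibrium under the box, and let $V_g=V(\pi_g)$. Number the groups so that $x_1\ge\dots\ge x_n$. Lemma 1 gives
$$z_g(x)<0\ \text{ for all states }x>x_g,\qquad \pi_g=\min\{Q_g(a_g),\overline\pi(a_g)\}.\tag{1}$$
Table 1 defines the two kinds of slack.

| Slack of group $g$ | Definition | Requires |
|---|---|---|
| **Reserve** | $Q_g(a_g)>\pi_g$ | an atom of $G_g$ at $D(a_g)$ |
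| **Cushion** | $a_g>0$ and $\pi_g>\underline\pi(a_g)$ | a kink of $R$ at $a_g\in(0,1)$ |

*Table 1: A Typology of Slack*

A reserve requires an atom because $\pi_g\ge G_g(D(a_g)-)$. For a cushion, note that $a_g<1$, since $Q_g(1)=0$ and $(1,0)$ is not a state. If $R$ is differentiable at $a\in(0,1)$, the first-order condition $\pi(B-w)R'(a)=(1-\pi)w$ determines $\pi$, so $\underline\pi(a)=\overline\pi(a)$.

## 6 Banning the Box, in Whole or in Part

### 6.1 A Complete Ban

A complete ban can be evaluated at the standard of the best-treated group.

**Proposition 1.** *Let $\overline Q=\sum_g\gamma_gQ_g(a_1)$. BTB harms no group if and only if $\overline Q\ge\underline\pi(a_1)$. It dominates the box if and only if, in addition,*
$$V\big(\min\{\overline Q,\overline\pi(a_1)\}\big)>\sum_g\gamma_gV_g .$$

In PP's model, these conditions yield the dominance regions of their Propositions 3 and 6, apart from boundary cases. The first condition becomes their requirement that population potential be high.

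### 6.2 Pools and Prices

A **link** from a donor group $g$ to a recipient group $k$ is a state $x=(a,\pi)$ with $z_g(x)>0$ and $x>x_k$. By (1), $x_k<x\le x_g$, so $g<k$. A unit mass of the recipient exactly supports $x$ when pooled with mass
$$r=-z_k(x)/z_g(x)>0$$
of the donor. Moving this pool from the box to $x$ gives the employer a gain $e$, gives the recipient a benefit $b\ge0$, and does the donor damage $d\ge0$:
$$e=V(\pi)-V_k-r\,[V_g-V(\pi)],\qquad b=u_k(a)-u_k(a_k),\qquad d=r\,[u_g(a_g)-u_g(a)].\tag{2}$$
The link is **free** if $a=a_g$, so that $d=0$. Otherwise it is **costly**, and $d>0$.

A **plan** is a finite list of links with positive weights. Its planned gain for the employer is the weighted sum of $e$. Its planned gain for a group is the weighted sum of $b$ over links to that group, less the weighted sum of $d$ over links from it. A policy's gain for group $g$ is $\gamma_g$ times the change in the group's expected payoff.

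**Lemma 2.**

*(i) For every plan and all small $\varepsilon>0$, some policy gives the employer and each group at least $\varepsilon$ times their planned gains. This policy has one two-group label per link and no other shared labels.*

*(ii) For every policy, some plan has planned gains at least as large as the policy's gains, for the employer and each group. Each link of this plan is the equilibrium state of a label that contains both its donor and its recipient.*

Now assign each group a **price** $\lambda_g\in[0,\infty]$, working from $g=n$ to $g=1$:
$$\lambda_g=\max\Big\{0,\ \sup\frac{e+\lambda_kb}{d}\Big\}.\tag{3}$$
The supremum is over all costly links from $g$, and $k>g$ denotes the link's recipient. If there are no such links then $\lambda_g=0$, so in particular $\lambda_n=0$. I use the convention $\infty\cdot0=0$. The price is the rate at which chains of costly links can convert group $g$'s payoff into profit.

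### 6.3 When the Box Is Dominated

The following is the main result.

**Theorem 1.** *In the model of Sections 4 and 5, the following are equivalent.*

*(a) Some policy dominates the box.*

*(b) There are groups $g$ and $k$ for which one of these conditions holds:*

- **(R)** *$g$ has a reserve, $x_g>x_k$, and*
$$V_g-V_k+\lambda_k\,[u_k(a_g)-u_k(a_k)]>0;$$
- **(C)** *$g$ has a cushion, $a_g>a_k$, and*
$$U(a_g,Q_k(a_g))-V_k+\lambda_k\,[u_k(a_g)-u_k(a_k)]>0.$$

*(c) The box is dominated by a policy with at most $n-1$ shared labels, each shared by two groups.*

*Moreover, a safe policy dominates the box if and only if (b) holds with $\lambda_k$ replaced by $0$.*

Each inequality adds two terms. The first is the direct profit from extending group $g$'s standard to a member of group $k$. The second is that worker's benefit, valued at her group's price. The shares $\gamma_g$ appear in neither. With two groups the only possible recipient has price zero, so the conditions can be checked without (3).

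With more groups, the prices cannot be dropped and the bound in (c) cannot be lowered.

**Theorem 2.** *For every $n\ge2$ there is a market with $n$ groups, finitely many test results, and finitely many cost levels in which the box is dominated, but every dominating policy has at least $n-1$ shared labels. For $n\ge3$, no dominating policy in this market is safe.*

### 6.4 Situations in Which Concealment Cannot Help Everyone

**Proposition 2.** *Suppose no group has a reserve or a cushion. This holds, in particular, if every $G_g$ is continuous and $R$ is differentiable on $(0,1)$. Then any policy that harms no group raises neither the employer's payoff nor any group's.*

For example, suppose that test scores are normal with a common variance and costs are atomless. Then the box is Pareto efficient among all policies, however much the groups differ. Some discreteness, in costs or in the test, is therefore essential to PP's finding that a ban can help one group at no cost to the other.

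### 6.5 Two Cost Levels and a General Test

Now adopt PP's costs. A fraction $p_g\in(0,1)$ of group $g$, its **potential**, has cost $c_L$. The rest have cost $c_H$, where $0<c_L<w<c_H$. Let $\overline p=\sum_g\gamma_gp_g$, and let $p_{\max}$ and $p_{\min}$ be the extreme potentials. When $c_L<\max_aD(a)$, let $a^*$ be the largest solution of $D(a)=c_L$, and let $p^*=\overline\pi(a^*)$.

**Proposition 3.** *Take two cost levels and any test with $c_L<\max_aD(a)$.*

1. *If $p_{\max}>p^*>p_{\min}$, a safe policy dominates the box.*
2. *If $\overline p\ge p^*>p_{\min}$, BTB dominates the box.*

*If $R$ is differentiable on $(0,1)$, the first condition is also necessary for any policy to dominate the box, and the second is necessary for BTB to do so.*

The improvement in PP's Proposition 3 rests on a reserve, and so survives when the test is smooth. The improvement in their Proposition 6 rests on a cushion, which a smooth test cannot provide.

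### 6.6 Positively and Negatively Informative Tests

PP's test reveals $q$ with probability $\phi_q\in(0,1)$ and otherwise returns a common inconclusive result. Define their hiring threshold and a break-even potential:
$$p_E^*=\frac{w(1-\phi_0)}{B(1-\phi_1)+w(\phi_1-\phi_0)},\qquad p^\circ=\frac{w(1-\phi_0)}{B-w\phi_0}.$$

**Proposition 4.** *Take PP's costs and test, with any number of groups.*

1. *If the test is positively informative ($w\phi_1>c_L>w\phi_0$), the box is dominated if and only if $p_g>p_E^*>p_k$ for some $g,k$.*
2. *If it is negatively informative ($w\phi_0>c_L>w\phi_1$), the box is dominated if and only if $p_g>p_E^*>p_k>p^\circ$ for some $g,k$.*
3. *If $w\phi_0$ and $w\phi_1$ are both above $c_L$ or both below it, the box is not dominated.*

*In cases 1 and 2, the dominating policy can be chosen to be safe.*

PP's hypothesis of high population potential does not appear. A partial ban can thus dominate the box even where their Proposition 4 shows that a complete ban ends all hiring.

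For example, let $w=1$, $B=2$, $c_L=0.6$, $\phi_0=0.7$, and $\phi_1=0.5$, so that $p_E^*=0.375$. Let $p_1=0.6$, $p_2=0.3$, and $\gamma_1=0.2$, so that $\overline p=0.36$. Giving three quarters of group 2 the same label as group 1 produces a pool with potential exactly $p_E^*$. Table 2 reports the payoffs.

| Policy | Employer | Group 1 | Group 2 |
|---|---|---|---|
| BTB | 0 | 0 | 0 |
| The box | 0.096 | 0.36 | 0 |
| Partial ban | 0.15 | 0.36 | 0.2475 |

*Table 2: A Partial Ban Succeeds Where a Complete Ban Fails*

## 7 Concealment and Social Welfare

**A Policy Both Sides Rank First.** Theorem 1 says when an improvement exists, but does not identify the best one. For PP's positively informative test, more can be said. Form the **largest pool** whose potential is at least $p_E^*$, by admitting groups in decreasing order of potential and splitting the last if necessary. Give this pool one label and disclose everyone else's group. Pools that just meet a receiver's threshold are familiar from Kamenica and Gentzkow (2011).

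**Proposition 5.** *Take PP's costs and test, with $w\phi_1>c_L>w\phi_0$ and $p_{\max}>p_E^*>p_{\min}$. The largest-pool policy is safe and dominates the box. Among all policies, it maximizes both the employer's payoff and the average worker's payoff.*

When $\overline p\ge p_E^*$, this policy is BTB. PP's Proposition 3 is thereby strengthened from a comparison with the box to a comparison with every policy. When $\overline p<p_E^*$, PP find that the two sides disagree about BTB. That disagreement disappears once partial bans are available.

**The Ex Ante Criterion.** PP formally define dominance by the worker's payoff before she learns her group. This criterion permits one group to lose, so Proposition 2 does not apply to it. It too can be decided from the links.

**Proposition 6.** *In the model of Sections 4 and 5, some policy strictly raises both the employer's payoff and the average worker's payoff if and only if some plan with at most two links has positive weighted sums of both $e$ and $b-d$.*

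## 8 Empirical Implications

**Workers.** Whether a complete ban harms advantaged workers depends on the composition of the applicant pool (Proposition 1). Whether some policy dominates the box does not (Theorem 1). Evidence that BTB has harmed applicants without records therefore does not show that sealing a fraction of records would harm them.

**Employers.** The theory directs attention to jobs in which screening is coarse, or in which many applicants face the same cost of qualifying. Coarse screening can produce cushions, and a common cost can produce reserves. Without either, an employer can gain from concealment only at some group's expense.

## 9 Discussion, Extensions, and Conclusions

**Extensions.**

1. **Overlapping Groups.** Suppose the employer always observes race, and only criminal history can be hidden. A policy then consists of a separate policy for each race. Some such policy dominates the box if and only if one does so within some race, so Theorem 1 applies race by race.
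2. **Wages and Group-Specific Tests.** The proofs use a single ordered set of states. I make no claim about markets with endogenous wages or with tests that differ across groups.
3. **Labels Unknown to Workers.** Theorem 1 assumes that workers know their labels when they invest. The impossibility result does not need this assumption if the ROC curve is strictly concave, as it is for an informative normal test.

**Proposition 7.** *Suppose every $G_g$ is continuous and $R$ is strictly concave and differentiable on $(0,1)$. Suppose workers invest before learning their labels. Under any policy, an equilibrium in which no group is worse off than under the box gives the employer and every group exactly their payoffs under the box.*

**Concluding Thoughts.** PP showed that an employer's ignorance can serve both sides of the market. In the model studied here, this requires a group that can absorb others without losing its hiring standard. Given such a group, conditions (R) and (C) determine whether its slack can be turned into profit, either directly or through a chain of other groups.

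## Appendix A: Proofs

**Proof of Lemma 1.** The set of states is compact because $U$ is continuous. Let $(a,\pi)$ and $(a',\pi')$ be states with $a<a'$. The function $f(t)=U(a',t)-U(a,t)$ has slope
$$(B-w)[R(a')-R(a)]+w(a'-a)>0,$$
and $f(\pi)\le0\le f(\pi')$. Hence $\pi\le\pi'$, and the states are totally ordered.

Every belief has an optimal standard. Conversely, $(0,0)$ and $(1,1)$ are states, and an interior $a$ at which $R$ has supergradient $s\ge0$ is optimal at $\pi=w/(w+(B-w)s)$. The beliefs at which $a$ is optimal form a closed interval because $U$ is affine in $\pi$.

Suppose a state $x\neq(1,1)$ were not a limit of greater states. By compactness there would be a least state $x'>x$. The two differ in some coordinate, and every intermediate value of that coordinate belongs to some state. Such a state lies strictly between $x$ and $x'$, a contradiction.

The supported states include $(0,0)$, and they form a closed set because $G\circ D$ is upper semicontinuous. Let $(a,\pi)$ be the greatest. Then $\pi\le G(w)<1$. If $G(D(a)-)>\pi$, lower semicontinuity of $G(D(\cdot)-)$ would make slightly greater states supported. Thus $(a,\pi)$ is an equilibrium. Finally, $V(\pi)$ and $\max\{wa,wR(a)-c\}$ are nondecreasing in the state. ∎

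**Proof of Proposition 1.** By (1), the whole population supports no state above $x_1$. Its standard under BTB is therefore at most $a_1$. Each $u_g$ is strictly increasing, so no group is harmed exactly when that standard equals $a_1$. This happens exactly when $(a_1,\underline\pi(a_1))$ is supported, that is, when $\overline Q\ge\underline\pi(a_1)$. The equilibrium qualification rate is then $\min\{\overline Q,\overline\pi(a_1)\}$, which gives the second claim. ∎

**Proof of Lemma 2.**

*Part (i).* For each link with weight $y$, create a label containing mass $\varepsilon y$ of the recipient and mass $\varepsilon yr$ of the donor. Disclose the group of everyone else. This is feasible for small $\varepsilon$ because all shares are positive. Each new label supports its link's state, so by Lemma 1 its equilibrium payoffs are at least those at that state. All other workers remain at their box states.

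*Part (ii).* Fix a label with masses $m_g$ and equilibrium $x=(a,\pi)$. Among the groups present, let $P$ contain those with $z_g(x)>0$ and let $N$ contain those with $z_k(x)<0$. Since $x$ is supported,
$$Z\equiv\sum_{g\in P}m_gz_g(x)\ \ge\ \sum_{k\in N}m_k|z_k(x)|.$$
If $N$ is nonempty, then $Z>0$. For each $g\in P$ and $k\in N$, pair mass $y_{gk}=m_km_gz_g(x)/Z$ of group $k$ with mass $m_km_g|z_k(x)|/Z$ of group $g$. These pairs use all of the label's members from $N$, and at most $m_g$ from each $g\in P$.

A member of group $g$ in this label contributes $V(\pi)-V_g$ to the employer's gain and, on average, $u_g(a)-u_g(a_g)$ to her group's gain. Unpaired members have $z_g(x)\ge0$ and hence $x\le x_g$, so their contributions are nonpositive. The same is true of both sides of any pair with $x\le x_k$. Every other pair is a link with weight $y_{gk}$, and its contributions are given by (2). Collecting these links over all labels gives the plan. ∎

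**Proof of Theorem 1.** At any link, $Q_k(a)+rQ_g(a)=(1+r)\pi$. Since $U$ is affine in $\pi$ and $V(\pi)=U(a,\pi)$, equation (2) gives
$$e=U(a,Q_k(a))-V_k+r\,[U(a,Q_g(a))-V_g].\tag{4}$$

*Step 1: Free links.* Fix $g$, $k$, and $t\in[0,\infty]$. I claim that a free link from $g$ to $k$ with $e+tb>0$ exists if and only if (R) or (C) holds with $t$ in place of $\lambda_k$. Every free link from $g$ to $k$ has $b=u_k(a_g)-u_k(a_k)$.

Under (R), the state $x_g$ is a free link with $e=V_g-V_k$. Under (C), the state $(a_g,\underline\pi(a_g))$ is a free link. Because $Q_g(a_g)\ge\pi_g$, equation (4) gives it $e\ge U(a_g,Q_k(a_g))-V_k$. In both cases $e+tb>0$.

Conversely, let $x=(a_g,\pi)$ be a free link with $e+tb>0$. Then $x_k<x\le x_g$, so (2) gives $e\le V_g-V_k$. If $g$ has a reserve, (R) follows.

If $g$ has no reserve, then $Q_g(a_g)=\pi_g$. Thus $z_g(x)>0$ gives $\pi_g>\pi\ge\underline\pi(a_g)$, and (4) gives $e=U(a_g,Q_k(a_g))-V_k$. If $a_k=a_g$, then $\pi_k<\pi\le\overline\pi(a_k)$, so (1) gives $Q_k(a_k)=\pi_k$ and hence $e=b=0$. This contradicts $e+tb>0$. Therefore $a_g>a_k$, and (C) holds.

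*Step 2: Chains.* I claim that if $\lambda_g>0$ and $t<\lambda_g$, there is a plan with the following properties. Its links form a path $g\to g_1\to g_2\to\cdots$. Its planned gain is $-1$ for group $g$, nonnegative for every other group, and greater than $t$ for the employer.

Use downward induction on $g$. The claim is vacuous for $g=n$. By (3), some costly link from $g$ to a group $k>g$ has $(e+\lambda_kb)/d>t$. Give it weight $1/d$. If $\lambda_kb=0$, this plan suffices. Otherwise choose a finite $t'<\lambda_k$ with $(e+t'b)/d>t$, and add $b/d$ times the plan for $k$ and $t'$. Group $k$'s benefit and damage cancel, and the employer's planned gain exceeds $t$.

*Step 3: (b) implies (c).* By Step 1, some free link has $e+\lambda_kb>0$. Give it weight one. If $\lambda_kb>0$, choose a finite $t<\lambda_k$ with $e+tb>0$, and add $b$ times the plan for $k$ and $t$ from Step 2. In either case, the employer's planned gain is positive and no group's is negative. Indices increase strictly along the path, so it has at most $n-1$ links. Lemma 2(i) gives (c). Clearly (c) implies (a).

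*Step 4: (a) implies (b).* Take a dominating policy and its plan from Lemma 2(ii). Denote the weights by $y$ and the planned gains by $\Delta_E>0$ and $\Delta_g\ge0$. Define $\hat\lambda_g$ by the recursion (3), using only the links in this plan. These numbers are finite, and $0\le\hat\lambda_g\le\lambda_g$ by downward induction. Then
$$0<\Delta_E+\sum_g\hat\lambda_g\Delta_g=\sum_{\text{links }g\to k}y\,\big(e+\hat\lambda_kb-\hat\lambda_gd\big).$$
By the definition of $\hat\lambda_g$, each costly link contributes at most zero to the last sum. Hence some free link in the plan has $e+\hat\lambda_kb>0$, and so $e+\lambda_kb>0$. Step 1 gives (b).

*Step 5: Safe policies.* Workers with $c>w$ receive $wa$, and every group contains such workers. A policy is therefore safe exactly when every label containing group $g$ has a standard of at least $a_g$.

If a safe policy dominates the box, every link in its plan from Lemma 2(ii) is thus free, and one of them has $e>0$. Conversely, take a free link with $e>0$. The policy constructed from it in Lemma 2(i) dominates the box, and it is safe because its shared label has a standard of at least $a_g\ge a_k$. Step 1 with $t=0$ completes the proof. ∎

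**Proof of Theorem 2.**

*The test.* Let $w=1$, $B=2$, and $J=2n-2$. Take a test with $J+1$ results whose likelihood ratios $dF_1/dF_0$ satisfy
$$\infty>\ell_1>\dots>\ell_J>1>\ell_{J+1}>0.$$
Then $R$ is piecewise linear with kinks $0<t_1<\dots<t_J<1$, and $D$ increases strictly from $0$ on $[0,t_J]$. Put $\rho_j=1/(1+\ell_j)$. The standard $t_j$ is optimal exactly on $[\rho_j,\rho_{j+1}]$, and any state with $a>t_j$ has $\pi\ge\rho_{j+1}$. Also $\rho_J<1/2<\rho_{J+1}$.

Write $T_g=t_{2(n-g)}$ for $g\le n-1$ and $S_g=t_{2(n-g)+1}$ for $g\ge2$. Set $S_1=T_1$ and $T_n=S_n$. Thus $T_{k-1}$ is the kink just above $S_k$, and for $1<g<n$, $S_g$ is the kink just above $T_g$. Let $s_g=\underline\pi(S_g)$ for $g\ge2$, and choose $s_1\in(\rho_J,1/2)$.

*The costs.* For $k\ge2$, the increasing affine function $U(T_{k-1},\cdot)$ is below $V(s_k)$ at $s_k$, where $T_{k-1}$ is not optimal. At $\underline\pi(T_{k-1})$ it equals $U(S_k,\underline\pi(T_{k-1}))$, which exceeds $V(s_k)$. So for small $\epsilon\ge0$ there is $q_k\in(s_k,\underline\pi(T_{k-1}))$, continuous in $\epsilon$, such that
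$$U(T_{k-1},q_k)-V(s_k)=\begin{cases}0&\text{if }k<n,\\ \epsilon&\text{if }k=n.\end{cases}\tag{5}$$
Let $G_g$ put mass $s_g$ on the cost $D(T_g)$. For $g\ge2$, let it put mass $q_g-s_g$ on $D(T_{g-1})$. Put the remaining mass on the cost $2$. The shares are arbitrary.

Since $Q_g<1/2$, no group supports a state with $a>t_J$. On $[0,t_J]$, the function $Q_g$ jumps from $0$ to $s_g$ at $T_g$ and, for $g\ge2$, from $s_g$ to $q_g$ at $T_{g-1}$. For $g\geq2$, states with $a>S_g$ have $\pi\ge\underline\pi(T_{g-1})>q_g$. It follows that $x_g=(S_g,s_g)$ for every $g$.

*The links.* A link from $g<n$ needs $T_g\le a\le S_g$ and $\pi<s_g$, which force $a=T_g$. The state $(T_g,\underline\pi(T_g))$ is a link from $g$ to every $k>g$. Links from group 1 are free, and all others are costly.

Because $T_g$ is optimal at $s_g$, equation (4) reduces to $e=U(T_g,q_k)-V_k$. For $k=g+1$, its value is given by (5). For $k>g+1$, it is negative at $\epsilon=0$, because $T_g>T_{k-1}$ and $U(\cdot,q_k)$ is strictly decreasing beyond $S_k$. Every link has $0<b\le1$ and $r\ge\underline\pi(T_g)-q_k>0$.

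Hence there is $\delta>0$ such that, for all small $\epsilon$, every costly link has $d\ge\delta$ and every link with $k>g+1$ has $e\le-\delta$.

*The prices.* Let $\epsilon>0$ be small. By (3), $\lambda_g\le(\epsilon+\max_{k>g}\lambda_k)/\delta$ for $g<n$. So all prices are at most $C\epsilon$, for a constant $C$ independent of $\epsilon$. The links $g\to g+1$ show successively that $\lambda_g>0$ for $g=n-1,\dots,2$. A free link $1\to2$ therefore has $e+\lambda_2b>0$. (When $n=2$, this holds because $e=\epsilon$.) By Steps 1 and 3 above, the box is dominated.

*The lower bound.* Fix $\epsilon$ with $C\epsilon<\delta$. Every link with $k>g+1$ then has $e+\lambda_kb<0$. Take any dominating policy, with the plan and prices $\hat\lambda$ of Step 4. The plan contains a free link with $e+\hat\lambda_kb>0$, which must run from 1 to 2.

Suppose the plan contains a link from $g-1$ to $g<n$ with $e+\hat\lambda_gb>0$. This link has $e=0$, so $\hat\lambda_g>0$. The plan therefore contains a link from $g$ with $e+\hat\lambda_kb>0$, and its recipient must be $g+1$.

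By induction, the plan has links at all of the distinct standards $T_1,\dots,T_{n-1}$. By Lemma 2(ii), they come from $n-1$ distinct shared labels. If $n\ge3$, some members of group 2 face $T_2<S_2$, so the policy is not safe. ∎

**Proof of Proposition 2.** Table 1 gives the sufficient condition. Without slack, (R) and (C) fail at every price. Step 1 with $t=0$ and $t=\infty$ then shows that every free link has $e\le0$ and $b=0$.

Take a policy that harms no group, and its plan from Lemma 2(ii). Suppose the plan contains a costly link, and let $g$ be the smallest index of a donor of such a link. Links to $g$ come from smaller indices, so they are free and have $b=0$. Group $g$'s planned gain is then negative, a contradiction. Thus all links in the plan are free, and no planned gain is positive. ∎

**Proof of Proposition 3.** Let $\hat a$ maximize $D$. Since $D(1)=0$, we have $\hat a<a^*<1$. Write
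$$U(a,\pi)=\pi(B-w)D(a)/w+(\pi B-w)a .$$
The standard $a^*>0$ is optimal at $p^*$, so $p^*>0$. Comparing it with $\hat a$ shows that $p^*B>w$. Hence $V(p^*)>0$.

No population supports a state above $(a^*,p^*)$, because such states have $a>a^*$, where nobody qualifies. A population with potential at least $p^*$ supports $(a^*,p^*)$, so this is its equilibrium. A group with $p_k<p^*$ has $\pi_k\le p_k$, and convexity gives $V_k\le(p_k/p^*)V(p^*)<V(p^*)$.

Claim 2 follows directly. For claim 1, a group with $p_g>p^*$ has a reserve, so (R) holds with the price replaced by zero.

Now let $R$ be differentiable on $(0,1)$, and suppose the box is dominated. There are no cushions, so (R) holds for some $g,k$. The reserve implies $D(a_g)=c_L$ and $p_g>\pi_g$. If $a_g<a^*$, concavity gives $D\ge c_L$ on $[a_g,a^*]$, so group $g$ would support states slightly above $x_g$. Thus $a_g=a^*$, and (1) gives $p_g>\pi_g=p^*$. The inequality $x_k<x_g$ then forces $p_k<p^*$. If the dominating policy is BTB, Proposition 1 also gives $\overline p\ge\underline\pi(a^*)=p^*$. ∎

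**Proof of Proposition 4.** For this test,
$$R(a)=\min\Big\{1,\ \phi_1+\frac{1-\phi_1}{1-\phi_0}\,a\Big\}.$$
The states with $\pi<1$ are of three kinds:

- $(0,\pi)$ with $\pi\le p_E^*$;
- $(a,p_E^*)$ with $a\le1-\phi_0$; and
- $(1-\phi_0,\pi)$ with $\pi\ge p_E^*$.

On $[0,1-\phi_0]$, the return $D$ moves linearly from $w\phi_1$ to $w\phi_0$.

*The case $w\phi_1>c_L>w\phi_0$.* Here $0<a^*<1-\phi_0$. The box state is $(0,p_g)$ if $p_g<p_E^*$, and $(a^*,p_E^*)$ otherwise. There are no cushions, and $g$ has a reserve exactly when $p_g>p_E^*$. For such a group, $x_k<x_g$ exactly when $p_k<p_E^*$. In that event $V_g-V_k=\phi_1(B-w)(p_E^*-p_k)>0$, so (R) holds even at price zero.

*The cases with $w\phi_0>c_L$.* A group with $p_g\ge p_E^*$ has box state $(1-\phi_0,p_g)$. Any other group has state $(0,0)$ if $w\phi_1<c_L$, and $(0,p_g)$ if $w\phi_1>c_L$. There are no reserves, and $g$ has a cushion exactly when $p_g>p_E^*$.

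The recipient in (C) must have $p_k<p_E^*$ and $a_k=0$. It is then the donor of no costly link, so $\lambda_k=0$. Condition (C) becomes $U(1-\phi_0,p_k)>V_k$. If $w\phi_1<c_L$, then $V_k=0$, and this says $p_k>p^\circ$. If $w\phi_1>c_L$, then $V_k=V(p_k)$, and the condition fails.

*The remaining case.* If $w\phi_0$ and $w\phi_1$ are both below $c_L$, every group has state $(0,0)$, so (R) and (C) fail. Theorem 1 now gives all of the claims. ∎

**Proof of Proposition 5.** No label can have a state above $(a^*,p_E^*)$. If $\overline p\ge p_E^*$, BTB puts everyone at this state. The employer strictly gains because some group has $p_k<p_E^*$, and the claims follow.

Suppose $\overline p<p_E^*$, and let $M^*<1$ be the mass of the largest pool. By maximality, the pool has potential exactly $p_E^*$ and contains every group with $p_g\ge p_E^*$. The policy is therefore safe.

Put $A=\phi_1(B-w)$ and $\kappa=w\phi_1-c_L>0$. A label with potential $p<p_E^*$ yields $Ap$ per head to the employer and $\kappa p$ per head to workers. A label with $p\ge p_E^*$ yields $Ap_E^*$ and $wa^*$ respectively, where $wa^*=wR(a^*)-c_L>\kappa$.

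For any policy, let $M$ be the total mass of labels of the second kind, and let $L$ be the mass of low-cost workers in them. Then $M\le M^*$ and $X\equiv L-p_E^*M\ge0$. The payoffs of the employer and the average worker are
$$A(\overline p-X)\qquad\text{and}\qquad\kappa(\overline p-X)+(wa^*-\kappa p_E^*)M.$$
The largest-pool policy has $X=0$ and $M=M^*$, so it maximizes both. The box has $X>0$, so the employer's gain is strict. ∎

**Proof of Proposition 6.** Sufficiency follows from Lemma 2(i). For necessity, Lemma 2(ii) gives a nonnegative combination of the vectors $(e,\,b-d)\in\mathbb R^2$ with both coordinates positive. By Carathéodory's theorem for cones, any nonnegative combination of vectors in $\mathbb R^2$ is a nonnegative combination of at most two of them. ∎

**Proof of Proposition 7.** Each belief $\pi$ now has a unique optimal standard $\alpha(\pi)$, and $\alpha$ is nondecreasing. Fix an equilibrium that harms no group. Let $\pi'_g$ be group $g$'s qualification rate, and let $\bar a_g$ be its expected standard. The qualification rate of a label is a weighted average of the rates $\pi'_g$ of the groups in it.

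By concavity, a qualified member of $g$ is hired with probability at most $R(\bar a_g)$. Thus $\pi'_g\le Q_g(\bar a_g)$, and the group's payoff is at most $u_g(\bar a_g)$. Since no group is harmed, $\bar a_g\ge a_g$ for all $g$.

Let $g$ be any group with the highest rate $\pi'_g$, and put $a'=\alpha(\pi'_g)$. Every label has a standard of at most $a'$. Hence $\bar a_g\le a'$, and
$$\underline\pi(\bar a_g)\le\pi'_g\le Q_g(\bar a_g).$$
So group $g$ alone supports a state with standard $\bar a_g$, which forces $\bar a_g=a_g$. There are no reserves, so $\pi'_g\le Q_g(a_g)=\pi_g$, and therefore $a'\le a_g$. It follows that every label of $g$ has standard $a'=a_g$.

If $a'=0$, every label has standard $0$. Then $a_k\le\bar a_k=0$ for every group $k$, so every group faces its box standard.

If $a'>0$, differentiability implies that every label of $g$ has qualification rate $\pi'_g$. Such a label contains only groups with the highest rate. Remove all of these groups and their labels, and repeat the argument on the rest.

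In the end, every group faces its box standard with certainty. Since costs are atomless, it also qualifies at its box rate. All payoffs are therefore those under the box. ∎

## References

Agan, Amanda, and Sonja Starr. 2018. "Ban the Box, Criminal Records, and Racial Discrimination: A Field Experiment." *Quarterly Journal of Economics* 133(1).

Arrow, Kenneth J. 1973. "The Theory of Discrimination." In *Discrimination in Labor Markets*, ed. Orley Ashenfelter and Albert Rees. Princeton University Press.

Coate, Stephen, and Glenn C. Loury. 1993. "Will Affirmative-Action Policies Eliminate Negative Stereotypes?" *American Economic Review* 83(5).

Doleac, Jennifer L., and Benjamin Hansen. 2020. "The Unintended Consequences of 'Ban the Box': Statistical Discrimination and Employment Outcomes When Criminal Histories Are Hidden." *Journal of Labor Economics* 38(2).

Doval, Laura, and Alex Smolin. 2024. "Persuasion and Welfare." *Journal of Political Economy* 132. arXiv:2109.03061.

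Haghpanah, Nima, and Ron Siegel. 2023. "Pareto-Improving Segmentation of Multiproduct Markets." *Journal of Political Economy* 131.

Kamenica, Emir, and Matthew Gentzkow. 2011. "Bayesian Persuasion." *American Economic Review* 101(6).

Kolotilin, Anton, Roberto Corrao, and Alexander Wolitzky. 2025. "Persuasion and Matching: Optimal Productive Transport." *Journal of Political Economy* 133. arXiv:2311.02889.

Lehmann, E. L., and Joseph P. Romano. 2005. *Testing Statistical Hypotheses*. 3rd ed. Springer.

Nguyen, Anh, and Teck Yong Tan. 2026. "Profiling and Endogenous Valuation." arXiv:2607.19558.

Patty, John W., and Elizabeth Maggie Penn. 2023. "Ban the Box? Information, Incentives, and Statistical Discrimination." *Quarterly Journal of Political Science* 18(4): 513–542. arXiv:2208.08348.

Phelps, Edmund S. 1972. "The Statistical Theory of Racism and Sexism." *American Economic Review* 62(4).

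Rayo, Luis, and Ilya Segal. 2010. "Optimal Information Disclosure." *Journal of Political Economy* 118(5).
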